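# Convex or Sparse: Exact Optimistic-Pessimistic Policies for Constrained Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic-pessimistic linear bandit algorithm (OPLB) solves a non-convex problem in every round. Afsharrad, Moradipari and Lall gave a convex test, upper bound maximization (UBM), that sometimes certifies an exact solution. We ask what a failure of this test reveals. With $m$ constraints, we prove that either some UBM solution passes the test or some OPLB solution uses at most $m+1$ actions. For fixed $m$, this gives a polynomial-time algorithm for the unrelaxed OPLB problem on finite sets, unions of ellipsoids, and unions of sets with boundedly many convex quadratic inequalities each. On $n$ actions it needs one convex program and $O(n^{m+1})$ operations, and this exponent is optimal under standard hypotheses. We also show that the test passes too rarely to improve the worst-case regret. However, on unions of ellipsoids, UBM with one additional convex constraint attains the regret bound of OPLB for every $m$.

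## I. Introduction

A learner in a safety-critical system must respect its constraints while it is still estimating them. In the linear bandit model of Pacchiano et al. [2], the learner announces a randomized policy in each round, and the expected costs of that policy must stay below a threshold $\tau$. Their algorithm, OPLB, maximizes an optimistic reward over the policies that are safe under pessimistic costs. Its regret over $T$ rounds in dimension $d$ is $\tilde O(d\sqrt T/\tau)$.

The difficulty lies in computing the policy. Optimism is NP-hard over polytopes even without constraints [4]. The journal treatment [3] gives tractable variants for multi-armed and finite star-convex problems, but lists OPLB itself as intractable. Thompson sampling avoids the problem at the price of regret $\tilde O(d^{3/2}\sqrt T/\tau)$ [5], [6]. Exact optimism is known to be tractable on an ellipsoid when there are no constraints [7].

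Afsharrad, Moradipari and Lall [1] study decision sets that are unions of convex sets. They obtain the $d^{3/2}$ rate from an $\ell_1$ relaxation with $2d$ convex programs per round. They also introduce UBM, a convex program whose solution is exact for OPLB whenever the safety constraint is active at it. When this test fails, they discard the solution and return to the relaxation.

This work asks what can be learned from a failed test. We obtain four results.

1. If no UBM solution passes the test, OPLB has a solution with at most $m+1$ actions. This gives, to our knowledge, the first polynomial-time algorithm for the unrelaxed problem on finite sets or unions of ellipsoids, for any fixed $m\ge1$.
2. The exponent $m+1$ in the running time is conditionally optimal. For unbounded $m$ the problem is NP-hard on finite sets, where unconstrained optimism is trivial.
3. The test passes in only $\tilde O(d^2/\tau^2)$ rounds, and both bandit algorithms of [1] can incur regret $\Omega(d^{3/2}\sqrt T/\tau)$.
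4. One additional constraint turns UBM into a safe algorithm with regret $\tilde O(d\sqrt T/\tau)$ on unions of ellipsoids. It solves one convex program per round, for any $m$.

Several tools are borrowed. Our segment and edge arguments come from reverse convex programming [8], [9], and we treat quadratic sets with Bienstock's theorem [10]. Placing a bonus inside an expectation appears in the multi-armed algorithm of [2] and in [11]. Convexification by an eigenvalue shift is familiar from trust-region problems [12].

Section II collects preliminary lemmas and Section III states the problem. Section IV contains the results and their proofs. Section V examines two examples.

## II. Preliminaries

**Policies.** A policy on a compact set $\mathcal D\subset\mathbb R^d$ is a probability distribution on $\mathcal D$. The means of policies form $K=\operatorname{conv}(\mathcal D)$. A point of $K$ is *$k$-sparse* if it is the mean of a policy with at most $k$ actions.

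**Lemma 1** (Sparse policies [1, Theorem 1]). *If $m$ linear inequalities have a solution in $K$, then every linear function attains its maximum over these solutions at an $(m+1)$-sparse point.*

**Lemma 2** (Few quadratic constraints [10]). *Fix $p$. Let $F_0,\dots,F_p$ be rational quadratics in any number of variables, with $F_1$ strictly convex, and suppose that $F_1,\dots,F_p\le0$ is feasible. Let $F^*$ be the minimum of $F_0$ under these constraints. For $0<\eta<1$, a point with $F_1,\dots,F_p\le\eta$ and $F_0\le F^*+\eta$ can be computed in time polynomial in the input length and $\log(1/\eta)$.*

**Lemma 3** (Conditional means). *Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_{t\le T}\bar X_t\le2\sum_{t\le T}X_t+2\log\frac1\delta,\qquad \sum_{t\le T}X_t\le2\sum_{t\le T}\bar X_t+\log\frac1\delta .$$

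*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum(\bar X_t/2-X_t)$ and $\exp\sum(X_t-2\bar X_t)$ are supermartingales. Apply Markov's inequality. ∎

## III. Problem Formulation

**Initial setup.** In round $t$ the agent receives a compact set $\mathcal D_t\subset\mathbb R^d$, which may depend on the past. It chooses a policy $\pi_t$ with mean $z_t$, plays $x_t\sim\pi_t$, and observes $\theta_*^\top x_t$ and $\Gamma_*x_t$ with noise. The rows of $\Gamma_*$ are $\mu_{*1},\dots,\mu_{*m}$, where $1\le m<d$.

**Objective.** The policy is *safe* if $\mu_{*i}^\top z_t\le\tau$ for all $i$, where $\tau\in(0,1]$. Unequal thresholds reduce to this case by scaling rows down. Let $v_t^*$ be the largest expected reward of a safe policy. The regret is $\mathcal R_T=\sum_t(v_t^*-\theta_*^\top z_t)$.

**Assumptions.** We use the model of [1], with the safe action placed at the origin.

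*Assumption 1.* Each noise coordinate is conditionally centered and $R$-sub-Gaussian.

*Assumption 2.* The vectors $\theta_*,\mu_{*i}$ have norm at most $S$, and all actions have norm at most $L$.

*Assumption 3.* All mean rewards and costs lie in $[0,1]$, and $0\in\mathcal D_t$ for all $t$.

**The OPLB step.** Let $\Sigma_t=L^2I+\sum_{s<t}x_sx_s^\top$, and let $\hat\theta,\hat\mu_i$ be the corresponding ridge estimates. Put
$$\beta_t=R\sqrt{d\log(t/\delta)}+LS,\qquad \rho=1+\frac2\tau,\qquad W=\beta_t^2\Sigma_t^{-1}.$$
We omit $t$ when discussing one round. Define the *bonus* and the *estimated slack* by
$$b(z)=\sqrt{z^\top Wz},\qquad h(z)=\min_{i\le m}\,(\tau-\hat\mu_i^\top z).$$
(The displays in [1] print $\Sigma_t$ in the bonus. The confidence sets there give $\Sigma_t^{-1}$.) Following [1], let
$$g_1(z)=\hat\theta^\top z+\rho\, b(z),\qquad g_2(z)=\hat\theta^\top z+\rho\, h(z).$$
The function $g_1$ is convex, and $g_2$ is a minimum of $m$ affine functions. Call $z\in K$ *feasible* if $b(z)\le h(z)$, that is, if $g_1(z)\le g_2(z)$. The origin is feasible. The OPLB step and the convex UBM problem are
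$$V=\max\{g_1(z): z\text{ feasible}\},\tag{1}$$
$$U=\max\{g_2(z): z\text{ feasible}\}.\tag{2}$$
A solution $u$ of (2) *passes the test* if $g_1(u)=g_2(u)$. It then solves (1) [1, Theorem 4].

**Summary.** The data of one step are $\mathcal D,\hat\theta,\hat\mu_i,W,\rho$ and $\tau$. We seek a policy whose mean solves (1), whether or not the test passes.

## IV. Main Results

### A. The OPLB step is convex or sparse

We pair UBM with a second relaxation, which has no safety constraint:
$$M=\max_{z\in K}\ \min\{g_1(z),g_2(z)\}.\tag{3}$$

**Lemma 4** (Segment step). *Let $u$ be feasible and let $y\in K$. Some feasible $z$ on the segment $[u,y]$ satisfies $g_1(z)\ge\min\{g_2(u),g_1(y),g_2(y)\}$.*

*Proof.* If $y$ is feasible, take $z=y$. Otherwise $g_1-g_2$ is nonpositive at $u$ and positive at $y$, so it vanishes at some $z\in[u,y]$. Concavity gives $g_1(z)=g_2(z)\ge\min\{g_2(u),g_2(y)\}$. ∎

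**Theorem 1.** *For every compact decision set containing the origin:*

*(a) $V=\min\{U,M\}$.*

*(b) Problem (3) has an $(m+1)$-sparse solution.*

*(c) If $V=U$, every solution of (1) solves (2) and passes the test. If $V<U$, no solution of (2) passes the test, and every solution of (3) solves (1). In particular, (1) then has an $(m+1)$-sparse solution.*

*Proof.* (a) At feasible points $g_1=\min\{g_1,g_2\}\le g_2$, so $V\le\min\{U,M\}$. Lemma 4, applied to solutions of (2) and (3), gives the reverse inequality.

(b) Let $y$ solve (3), and let $\ell\le g_1$ be an affine function with $\ell(y)=g_1(y)$. The condition $g_2\ge M$ consists of $m$ linear inequalities and holds at $y$. By Lemma 1, $\ell$ is maximized on $K\cap\{g_2\ge M\}$ at an $(m+1)$-sparse point $y'$. Then $g_1(y')\ge\ell(y')\ge\ell(y)\ge M$, so $y'$ solves (3).

(c) If $V=U$ and $z$ solves (1), then $U=g_1(z)\le g_2(z)\le U$. Conversely, a solution of (2) that passes the test forces $V=U$.

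Now let $V<U$, so that $M=V$. Let $u$ solve (2) and $y$ solve (3). If $y$ were infeasible, we would have $g_1(y)>g_2(y)=M$. A small move from $y$ toward $u$ would keep $g_1>M$ by continuity and make $g_2>M$ by concavity. This contradicts the definition of $M$. Hence $y$ is feasible and $g_1(y)=V$. ∎

Sparsity does not follow from Lemma 1 alone, because a pessimistic constraint is an infinite family of linear inequalities. Section V-A gives a step with $m=1$ and $V=U$ whose only solution needs $d$ actions.

### B. An exact algorithm for a fixed number of constraints

Let $\mathcal D$ be a union of $n$ convex *pieces*. A sparse policy uses at most $m+1$ of them. By Theorem 1 and Lemma 4, the following procedure solves (1).

> **Algorithm 1: Exact OPLB step**
> 1. Solve (2) to obtain $u$. If it passes the test, return its policy.
> 2. For each choice of at most $m+1$ pieces, maximize $\min\{g_1,g_2\}$ over their convex hull. Let $y$ be the best point found.
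> 3. If $y$ is feasible, return its policy.
> 4. Otherwise find $z\in[u,y]$ with $g_1(z)=g_2(z)$, and return the corresponding mixture of the two policies.

It remains to implement line 2. A *$q$-quadratic piece* is a set
$$\{c+Bv:\ f_1(v)\le0,\dots,f_q(v)\le0\},$$
where $f_1(v)=\|v\|^2-1$ and every $f_j$ is a convex quadratic with $f_j(0)=-1$. This normalization amounts to knowing a bounding ball and a strictly feasible point. Points, segments and ellipsoids of any dimension have $q=1$.

**Theorem 2.** *Fix $m$.*

*(a) Suppose $\mathcal D$ has $n$ points, and the numbers $x^\top Wx'$, $\hat\theta^\top x$, $\hat\mu_i^\top x$ have been computed. Then line 2 takes $O(n^{m+1})$ arithmetic operations, comparisons and square roots.*

*(b) Fix $q$ as well. Suppose $\mathcal D$ is a union of $q$-quadratic pieces and the data are rational. A policy whose mean $z$ is exactly feasible and has $g_1(z)\ge V-\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

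*Proof.* (a) Fix at most $m+1$ points, with weights $\alpha$ and mean $z(\alpha)$. We must maximize $\hat\theta^\top z(\alpha)+\rho s$ subject to $s\le b(z(\alpha))$ over the polyhedron
$$P=\{(\alpha,s):\ \alpha\ge0,\ \mathbf 1^\top\alpha=1,\ s\le h(z(\alpha))\}.$$
Intersect $P$ with the hyperplane on which the objective equals its optimal value. The result is a polytope on which the convex function $b-s$ is somewhere nonnegative. It is therefore nonnegative at a vertex, and that vertex lies on an edge of $P$.

So it suffices to search the edges of $P$, whose number is bounded in terms of $m$. Along an edge, $s$ is affine and $b^2$ is quadratic. The condition "$s\le0$ or $s^2\le b^2$" is thus resolved with one square root. Each subset of points costs constant time.

(b) For a choice of pieces, put $z=\sum_i(\alpha_ic_i+B_iy_i)$. Let $F_{ij}(y_i,\alpha_i)$ be the quadratic form $\alpha_i^2f_{ij}(y_i/\alpha_i)$. The subproblem in line 2 is
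$$
\begin{aligned}
\text{maximize}\quad&\hat\theta^\top z+\rho s\\
\text{subject to}\quad&s\le r,\quad r^2\le z^\top Wz,\quad s\le h(z),\\
&\alpha\ge0,\quad\mathbf 1^\top\alpha=1,\quad F_{ij}(y_i,\alpha_i)\le0 .
\end{aligned}\tag{4}
$$
Here $F_{i1}\le0$ forces $y_i=0$ when $\alpha_i=0$. Add a ball constraint on all variables, large enough to admit every policy with $r=b(z)$ and $s=\min\{b(z),h(z)\}$. The number of quadratic constraints depends only on $m$ and $q$, so Lemma 2 applies. Use it with $\eta=\zeta^3$ for a small $\zeta$.

We round the output to a policy. If $\alpha_i\le\zeta$, then $|\alpha_i|\le\zeta$ and $\|y_i\|\le2\zeta$, and we drop piece $i$. Otherwise $v_i=y_i/\alpha_i$ satisfies $f_{ij}(v_i)\le\zeta$. Convexity and $f_{ij}(0)=-1$ then give $f_{ij}(v_i/(1+\zeta))\le0$. We use these shrunken points and renormalize their weights.

Before rounding, $s\le\min\{b(z),h(z)\}+2\zeta$. Rounding moves $z$ by at most $C\zeta$, where $C$ and the Lipschitz constants of $g_1,g_2$ have polynomial bit length. Hence polynomially many bits of $\zeta$ suffice for the best rounded point $y$ to satisfy $\min\{g_1(y),g_2(y)\}\ge M-\varepsilon/2$.

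Next write (2) in the variables $(\alpha_i,y_i)$ for all pieces, with $\sum_i\alpha_i\le1$ and the remaining mass on the origin. Its feasible region is bounded and convex. It contains a ball, with radius of polynomial bit length, around a point with $y_i=0$ and small equal weights. The ellipsoid method [13] therefore finds a feasible $u$ with $g_2(u)\ge U-\varepsilon/2$ in polynomial time.

Finally, carry out the segment step by bisection, and return the feasible endpoint. Feasibility of a rational point can be checked exactly, and polynomially many steps lose at most a further $\varepsilon/2$. ∎

The degree of the polynomial in (b) grows with $m$ and $q$, and we do not claim that this part is practical. A bound on $q$ is needed unless P = NP, since unbounded $q$ includes the polytopes of [4]. We next show that a bound on $m$ is needed too.

### C. The exponent $m+1$ is optimal

The *weighted $k$-clique hypothesis* [14] concerns fixed $k\ge3$ and $n$-vertex graphs with polynomially bounded integer edge weights. It states that the largest weight of a $k$-clique cannot be computed in time $O(n^{k-\eta})$ for any $\eta>0$. For $k=3$ it is equivalent to the all-pairs shortest paths conjecture [15].

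The strong exponential time hypothesis (SETH) implies that an orthogonal pair between two sets of $n$ vectors in $\{0,1\}^r$ cannot be detected in time $n^{2-\eta}\operatorname{poly}(r)$ [16].

**Theorem 3.** *Consider computing $V$ to inverse-polynomial accuracy on a set of $n$ actions, with $\rho=1+2/\tau$ and all estimated rewards and costs in $[0,1]$. Let $\eta>0$.*

*(a) The problem is NP-hard when $m$ is part of the input, and W[1]-hard with parameter $m$.*

*(b) For fixed $m\ge2$ and $d\le n$, time $O(n^{m+1-\eta})$ would refute the weighted $(m+1)$-clique hypothesis.*

*(c) For $m=1$, time $n^{2-\eta}\operatorname{poly}(d)$ would refute SETH.*

*The same statements hold for $M$, the value computed in line 2 of Algorithm 1.*

*Proof.* Put $k=m+1$ and $\tau=1/k$. Let $\mathcal D$ consist of the origin and nonempty classes $X_0,\dots,X_m$, whose indicator functions are linear on $\mathcal D$. Let $\hat\mu_i$ be the indicator of $X_i$ for $i\ge1$. Let the estimated reward be $1/2$ on $X_0$ and $1$ on the other classes.

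Take $b=\epsilon\nu$, where $\epsilon\le1/(4\rho)$ and $\nu$ is an ellipsoidal norm with $\nu\le1$ on $\mathcal D$. Define
$$\nu^*=\max_{x_i\in X_i}\nu\Big(\frac{x_0+\dots+x_m}{k}\Big),\qquad v_0=\frac12+\frac m{2k},\qquad\rho'=\rho-\frac m2\ge1 .$$
We claim that
$$|V-v_0-\rho'\epsilon\nu^*|\le2m\rho'\epsilon^2 .\tag{5}$$

Consider a policy with feasible mean $z$, mass $p_i$ on $X_i$, and mass $p_\varnothing$ on the origin. Every term of
$$\xi=p_\varnothing+\sum_{i\ge1}\big(1/k-b(z)-p_i\big)$$
is nonnegative, and direct substitution gives
$$g_1(z)=v_0+\rho'b(z)-\xi/2 .$$
Moving mass at most $\xi+m\epsilon$ produces a policy with mass $1/k$ on every class. By convexity its mean has $\nu\le\nu^*$. Hence $\nu(z)\le\nu^*+2\xi+2m\epsilon$. Since $2\rho'\epsilon\le1/2$, the upper bound in (5) follows.

For the lower bound, take points $x_i$ attaining $\nu^*$. Put mass $1/k-s$ on each of $x_1,\dots,x_m$ and the rest on $x_0$, and call the mean $z_s$. By continuity, $s=b(z_s)$ for some $s\in[0,\epsilon]$. This point is feasible, with $\xi=0$ and $\nu(z_s)\ge\nu^*-2m\epsilon$. This proves (5).

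Consequently, knowing $V$ within $\epsilon^2$ determines $(\nu^*)^2$ within $4k\epsilon$. Also $V\le1+\rho\epsilon<2<g_2(0)\le U$, so $V=M$ by Theorem 1.

For (a) and (b), take a complete $k$-partite graph on $d$ vertices whose integer weight matrix $A$ has zero diagonal and entries bounded by $H\ge1$ in absolute value. Any clique instance takes this form after copying its vertex set $k$ times and giving non-edges a large negative weight. Let the classes be the standard basis vectors of the parts, and put
$$\nu(z)^2=z^\top\Big(I+\frac A{2dH}\Big)z .$$
This form is positive definite. If $\omega$ is the largest clique weight, then $k^2(\nu^*)^2=k+\omega/(dH)$. The choice $\epsilon=1/(16dHk^3)$ therefore determines $\omega$. This proves (b). Since Clique is NP-hard and W[1]-hard, it also proves (a).

For (c), map vectors $a$ and $a'$ from the two sets to
$$x=(1,0,\ a,\ \mathbf 1-a,\ 0),\qquad x'=(0,1,\ -a',\ 0,\ \mathbf 1-a'),$$
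and take $\nu=\|\cdot\|/\sqrt{r+1}$. Then $\|x+x'\|^2=2(r+1)-2a^\top a'$, so $\nu^*$ reveals whether an orthogonal pair exists. ∎

### D. The test passes in few rounds

It is suggested in [1] that UBM may bring the regret close to that of OPLB if the test passes often. We show that it cannot pass often under Assumptions 1–3. Put
$$G=4d\log(1+T/d)+2\log(1/\delta).$$

**Lemma 5.** *For any algorithm, there is an event $\mathcal E$ of probability at least $1-(m+2)\delta$ on which:*

*(i) $|(\hat\theta-\theta_*)^\top z|\le b(z)$ and $|(\hat\mu_i-\mu_{*i})^\top z|\le b(z)$ for all $z$, all $i$ and all rounds;*

*(ii) $\sum_t b_t(z_t)^2\le\sum_t\mathbb E_{x\sim\pi_t}b_t(x)^2\le\beta_T^2G$;*

*(iii) feasible means are safe, and $V_t\ge v_t^*$ in every round.*

*Proof.* Part (i) is [17, Theorem 2], applied $m+1$ times. For (ii), the variables $x_t^\top\Sigma_t^{-1}x_t$ lie in $[0,1]$ and sum to at most $2d\log(1+T/d)$ [17, Lemma 11]. Apply Lemma 3 and Jensen's inequality.

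Safety follows from (i). Optimism is the argument of [2]. Let $z^*$ be an optimal safe mean, let $b^*=b(z^*)$, and put $\gamma=\tau/(\tau+2b^*)$. By (i), $\gamma z^*$ is feasible, and
$$g_1(\gamma z^*)\ge\gamma\big(v^*+(\rho-1)b^*\big)=\frac{\tau v^*+2b^*}{\tau+2b^*}\ge v^* .\qquad∎$$

**Theorem 4.** *On $\mathcal E$, there are at most $4\beta_T^2G/\tau^2$ rounds in which $z_t$ solves (2) and passes the test. In particular, along a run of exact OPLB, the step has an $(m+1)$-sparse solution in all other rounds.*

*Proof.* In such a round,
$$2+\tau=g_2(0)\le U=g_1(z_t)\le1+(\rho+1)\,b(z_t).$$
Since $\rho+1=2(1+\tau)/\tau$, this gives $b(z_t)\ge\tau/2$. Lemma 5(ii) bounds the number of these rounds. The last claim follows from Theorem 1(c). ∎

As a result, the factor $\sqrt d$ in the guarantees of [1] is really incurred, with or without the test.

**Proposition 1.** *Let $m=1$, $d\ge2$, $L=S=1$ and $\mathcal D_t=\{0,e_1,\dots,e_d\}$. For all large $T$ there is an instance on which Modified OPLB and Enhanced OPLB with UBM [1, Algorithms 2 and 3] each satisfy*
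$$\mathcal R_T\ge2^{-12}(\rho+1)\,\beta_{\lceil T/2\rceil}\,d\sqrt T$$
*with probability at least $1-4\delta$.*

*Proof.* Put $w_0=\beta_{\lceil T/2\rceil}\sqrt{d/T}$ and $\Delta=(\rho+1)\sqrt d\,w_0$. For large $T$ we have $\Delta\le1$ and $16w_0\le\tau/2$. Take $\theta_*=\Delta e_1$ and $\mu_*=(\tau/2)e_1$. Then $\mathcal R_T=\Delta\sum_tp_t$, where $p_t=1-\pi_t(e_1)$.

Work on $\mathcal E$ and on the second event of Lemma 3 for the indicators of $x_t\ne e_1$. Suppose that $\sum_tp_t\le2^{-12}T$. Then at most $2^{-11}T+\log(1/\delta)$ plays differ from $e_1$.

Fix $t>T/2$ with $b(z_t)<\tau/8$. By Lemma 5(ii), this excludes only $o(T)$ rounds. By the proof of Theorem 4, $z_t$ did not pass the test, so it solves the $\ell_1$ relaxation. That relaxation maximizes $\hat\theta^\top z+\rho\sqrt d\,a(z)$ over feasible $z$, where
$$a(z)=\beta_t\max_j\frac{z_j}{\sqrt{1+N_j}}$$
and $N_j$ counts the earlier plays of $e_j$. Since $a\le b\le\sqrt d\,a$ on $K$, its objective lies between $(\rho-1)\sqrt d\,a(z)$ and $\Delta+(\rho+1)\sqrt d\,a(z)$.

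Let $e_i$ be the least played of $e_2,\dots,e_d$, and put $w=b(e_i)$ and $w'=\min\{w,\tau/2\}$. For large $T$ we have $1+N_i\le T/(256d)$, so $w\ge16\beta_t\sqrt{d/T}$ and $w'\ge16w_0$. The point $(w'/w)e_i$ is feasible by Lemma 5(i). Comparing it with $z_t$ and using $\rho\ge3$ gives
$$a(z_t)\ge w'/2-w_0\ge w'/4 .$$
As $a(z_t)<\tau/8$, we must have $w'=w$.

Because $N_1\ge T/4$, the first coordinate contributes at most $2\beta_t/\sqrt T<w/4$ to the maximum defining $a(z_t)$. Every other coordinate contributes at most $p_tw$. Thus $p_t\ge1/4$ in $T/2-o(T)$ rounds, a contradiction. ∎

### E. One convex program with the regret of OPLB

Problem (2) maximizes $\hat\theta^\top z+\rho s$ subject to $b(z)\le s\le h(z)$. It therefore earns exploration credit $\rho s$ merely for leaving slack. We now cap $s$ by the uncertainty of the actions that the policy actually plays. The resulting program need not solve (1), so Theorem 3 does not obstruct it.

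Let the pieces be nonempty sets $\{c_i+B_iv:f_i(v)\le0\}$, with $f_i$ twice differentiable and
$$2I\preceq\nabla^2f_i\preceq2\kappa I.\tag{6}$$
Points and ellipsoids of any eccentricity have $\kappa=1$. Let $\sigma_i$ be the largest eigenvalue of $B_i^\top WB_i$, with unit eigenvector $a_i$, and define
$$\varphi_i(v)=b(c_i+B_iv)^2-\sigma_if_i(v).$$
By (6), $\varphi_i$ is concave, and on its piece it is at least $b^2$. The following problem is therefore convex:
$$
\begin{aligned}
\text{maximize}\quad&\hat\theta^\top z+\rho s\\
\text{subject to}\quad&b(z)\le s\le h(z),\qquad s^2\le\sum_i\alpha_i\varphi_i(y_i/\alpha_i),\\
&z=\sum_i(\alpha_ic_i+B_iy_i),\qquad\alpha_if_i(y_i/\alpha_i)\le0,\\
&\alpha\ge0,\qquad\mathbf 1^\top\alpha=1 .
\end{aligned}\tag{7}
$$
When $\alpha_i=0$ we require $y_i=0$ and omit the corresponding terms. Apart from the cap on $s^2$, this is UBM in the perspective form of [1]. For ellipsoids it is a second-order cone program.

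> **Algorithm 2: Capped UBM, one round**
> 1. Solve (7), draw $i$ with probability $\alpha_i$, and put $v=y_i/\alpha_i$.
> 2. If $f_i(v)=0$, put $\chi=0$. Otherwise let $\chi$ be one of the two roots of $f_i(v+\chi a_i)=0$, drawn so that $\mathbb E\chi=0$.
> 3. Play $c_i+B_i(v+\chi a_i)$.

**Theorem 5.** *Suppose every $\mathcal D_t$ is a finite union of pieces satisfying (6). With probability at least $1-(m+2)\delta$, all policies of Algorithm 2 are safe and*
$$\mathcal R_T\le(\rho+1)\,\beta_T\sqrt{\kappa GT}=\tilde O\big(\sqrt\kappa\,d\sqrt T/\tau\big).$$

*Proof.* Work on $\mathcal E$. The policy has the feasible mean $z$, so it is safe.

Any feasible point of (1), with $s$ equal to its bonus, is feasible in (7). This holds because $b^2$ is convex and $\varphi_i\ge b^2$ on each piece. By Lemma 5, the solution of (7) therefore satisfies
$$v^*\le V\le\hat\theta^\top z+\rho s\le\theta_*^\top z+(\rho+1)s .$$

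Condition on the piece $i$. Taylor's inequality and $\mathbb E\chi=0$ give
$$0=\mathbb Ef_i(v+\chi a_i)\le f_i(v)+\kappa\,\mathbb E\chi^2 .$$
The played action $x$ thus satisfies
$$\mathbb E\,b(x)^2=b(c_i+B_iv)^2+\sigma_i\,\mathbb E\chi^2\ge\varphi_i(v)/\kappa .$$
Averaging over $i$ and using the cap gives $s^2\le\kappa\,\mathbb E_{x\sim\pi_t}b(x)^2$. By Lemma 5(ii), $\sum_ts_t^2\le\kappa\beta_T^2G$. The Cauchy–Schwarz inequality completes the proof. ∎

On finite sets and unions of ellipsoids, Algorithm 2 thus replaces the $2d$ programs of [1] by one and removes the factor $\sqrt d$. Theorem 5 does not cover polytopes given by their facets.

## V. Examples

Both examples are worked analytically. We report no simulations.

### A. A dense solution

Let $m=1$, $\mathcal D=\{0,e_1,\dots,e_d\}$, $\hat\theta=\mathbf 1$, $\hat\mu=0$ and $b(z)=\tau\sqrt d\,\|z\|$. Feasibility means $\|z\|\le1/\sqrt d$, so $g_1(z)\le1+\rho\tau$. Equality holds only at $z=\mathbf 1/d$. The test passes, and the only OPLB policy uses all $d$ nonzero actions. The convex case of Theorem 1 therefore cannot be dropped.

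### B. The unit-disk instance

The second experiment of [1] uses the unit disk with $\theta_*=(3,2.5)$, $\mu_*=(0.5,0.5)$ and $\tau=0.5$. It finds that UBM helps substantially in a minority of runs. The optimal reward is $3$, so Assumption 3 fails and Theorem 4 does not apply.

The prescribed parameter is $\rho=5$. With exact estimates and zero bonus, $g_2(z)=2.5+0.5z_1$. Its maximizer over the whole disk is $(1,0)$, which lies exactly on the constraint boundary, and $U=M=V=3$. The test passes if $\rho$ is decreased slightly and fails if $\rho$ is increased slightly.

This instance thus lies exactly on the border between the two cases of Theorem 1. That may account for the two modes of regret observed in [1], but we have not proved that it does.
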